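# Convexity of the permutation-invariant risk in robust least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathieu and Minsker proposed two robust substitutes for the empirical risk. One aggregates the average losses over a fixed partition of the sample, and the other over all subsets of a given size. Both are regarded as non-convex, and the second as too expensive to evaluate. We ask what the passage to all subsets does to the shape of the objective. For least squares with sub-Gaussian design, heavy-tailed noise and adversarial outliers of small total leverage, we show that it makes the objective strongly convex. Its Hessian is close to that of the true risk on a ball of radius $e^{\sqrt n}$, where $n$ is the subset size, even when the aggregation is almost exactly a median. The minimizer has sub-Gaussian deviations, is asymptotically equivalent to least squares on clean data, and can be computed deterministically in nearly linear time. In contrast, on clean Gaussian data the fixed-partition objective can have exponentially many local minima and a polynomially worse excess risk.

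## 1. Introduction

Guarantees for robust learning methods are often proved for the exact minimizer of a non-convex criterion, while the user runs gradient descent and receives a local minimizer. For criteria built on the median-of-means principle, little is known about how the two are related. It has been observed that descent behaves much better when the data are regrouped at every step [8, 9, 12]. This paper shows that grouping the data once and grouping them in all possible ways lead to objectives with very different geometry.

We work in the following framework. Let $(Z,Y)\in\mathbb R^d\times\mathbb R$ satisfy $Y=\langle\beta_*,Z\rangle+\xi$, where $\xi$ is independent of $Z$ and $\mathbb EZ=0$. After a linear change of variables we may suppose that $\mathbb EZZ^\top=I_d$ and $\mathbb E\xi^2=1$. The risk and the excess risk are then
$$\mathcal L(\beta)=\mathbb E(Y-\langle\beta,Z\rangle)^2=1+\|\beta-\beta_*\|^2,\qquad \mathcal E(\beta)=\|\beta-\beta_*\|^2 .$$

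An adversary sees $N$ independent copies $(Z_i,Y_i)$ and replaces those indexed by a set $\mathcal I$ with $|\mathcal I|\le\mathcal O$. We observe the result $(Z_i^\circ,Y_i^\circ)$, and write
$$\ell_i(\beta)=(Y_i^\circ-\langle\beta,Z_i^\circ\rangle)^2,\qquad \epsilon=\frac{\mathcal O}N,\qquad \lambda=\Big\|\frac1N\sum_{i\in\mathcal I}Z_i^\circ Z_i^{\circ\top}\Big\|.$$
We call $\lambda$ the *total leverage* of the outliers. Their responses are unrestricted.

### 1.1. Organization of the paper.

Section 1.3 recalls the estimators, and Section 1.4 summarizes the results and the related literature. Section 2 describes an algorithm. Precise statements appear in Section 3, followed by examples in Section 4. Section 5 proves the theorems, using four lemmas established in the appendix.

### 1.2. Notation.

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants whose values may vary. They depend only on the function $\rho$, the constant $A$ and the law of $\xi$ in Assumptions 1 and 2 below. Throughout, $N=nk$ with integers $n$ and $k$.

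### 1.3. Robust risk estimators.

For a set $J$ of $n$ indices, let $\bar{\mathcal L}(\beta;J)=\frac1n\sum_{i\in J}\ell_i(\beta)$. Fix a partition $G_1,\dots,G_k$ into such sets, a smooth Huber-type function $\rho$, and $\Delta>0$. The two estimators of [12] are
$$\widehat{\mathcal L}(\beta)=\operatorname*{argmin}_z\sum_{j=1}^k\rho\Big(\sqrt n\,\frac{\bar{\mathcal L}(\beta;G_j)-z}\Delta\Big),\qquad 
\widehat{\mathcal L}_U(\beta)=\operatorname*{argmin}_z\sum_{|J|=n}\rho\Big(\sqrt n\,\frac{\bar{\mathcal L}(\beta;J)-z}\Delta\Big).$$
Let $\widehat\beta^{\,U}$ minimize $\widehat{\mathcal L}_U$ over $\mathbb R^d$.

Let $J$ be a uniformly random $n$-subset, and let $V$ be an independent variable with density $K=\rho''/\int\rho''$. With the data held fixed, the first-order condition in $z$ says that
$$\widehat{\mathcal L}_U(\beta)=\operatorname{median}\Big(\bar{\mathcal L}(\beta;J)+\frac\Delta{\sqrt n}V\Big).\tag{1.1}$$
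For small $\Delta$, this is essentially the pointwise median of $\binom Nn$ convex quadratic functions.

### 1.4. Overview of the main results and comparison to existing work.

A median of convex functions has no reason to be convex. Our main result is that this one is.

**Theorem 1.1 (Informal).** *Suppose that $n$ and $k$ are large and that $d/(k\sqrt n)$, $\mathcal O/k$ and $\lambda$ are small. Then with probability at least $1-e^{-ck}$,*
$$\nabla^2\widehat{\mathcal L}_U(\beta)\approx\nabla^2\mathcal L(\beta)\quad\text{whenever}\quad\|\beta-\beta_*\|\le e^{\sqrt n}\ \text{ and }\ e^{-\sqrt n}\le\Delta\lesssim1 .$$
*The minimizer can be computed in nearly linear time. If only responses are corrupted, its excess risk is $O\big((d+s)/N+\sqrt n\,\epsilon^2\log(e/\epsilon)\big)$ outside a further event of probability $2e^{-s}$.*

**Theorem 1.2 (Informal).** *For clean Gaussian data, and for parameters covered by Theorem 1.1, $\widehat{\mathcal L}$ can have $e^{ck}$ strict local minimizers. The excess risk of its global minimizer can exceed that of $\widehat\beta^{\,U}$ by a power of $N$.*

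Excess risk bounds for global solutions of robust risk minimization and of related min-max problems appear in [3, 8, 9, 11, 12, 17]. Many of them cover more general classes, designs and outliers than ours. Efficient methods designed for linear regression, such as covariate filtering followed by Huber regression [18], also attain nearly optimal rates. Our contribution concerns the geometry of the robust risk itself, and it compares with the closest works as follows.

1. Mathieu and Minsker [12] prove the same bounds for both estimators, treat both problems as non-convex, and report much better numerical results for $\widehat{\mathcal L}_U$. We prove a separation between the two. Under four moments of the noise, their best rate for $\widehat\beta^{\,U}$ is $N^{-2/3}$, which becomes $N^{-1}$ in our setting.

2. Redrawing the blocks to escape local minima was proposed in [8, 9]. The convergence theorem of [9] takes a benign landscape as a hypothesis. We know of no earlier proof of convexity for a median-of-means criterion. For blocks of size one, local minima of the least median of squares criterion were counted in [20].

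3. For M-estimators with a fixed redescending score, Loh [10] and Mei, Bai and Montanari [13] prove convexity properties near the target, and [13] excludes other stationary points in a bounded set. The function $\widehat{\mathcal L}_U$ also gives zero weight to very large residuals, but its convexity extends far from $\beta_*$ and requires no tuning of the scale.

4. Minsker [14] showed that a fixed partition inflates the asymptotic variance and asked whether permutation invariance reduces it. Theorem 3.2(b) shows that it removes the inflation entirely in our model. Efficiency gains from symmetrization are known for pairs of residuals [4] and for the mean of a single variable [15, 16].

The idea that a sum of many terms smooths the kernel of a U-statistic is used in [15]. We apply it to the empirical distribution of the losses, uniformly in $\beta$ and in the presence of outliers.

## 2. Numerical algorithm.

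Let $e_n$ be the elementary symmetric polynomial of degree $n$ in $N$ variables. The Laplace transform of a random subset sum is a normalized value of $e_n$. We invert it by the classical trapezoidal method [1].

**Algorithm 1.** The input is a starting point $\beta$ and an accuracy $\zeta$. Set $T=3\log(1/\zeta)$ and $q_l=1+2\pi\mathrm il/T$ for integers $|l|\le T^2$. Repeat the following steps.

1. Put $\tilde\tau=\sqrt n\operatorname{median}_i\ell_i(\beta)$, $\ \tilde x_i=\ell_i(\beta)/\tilde\tau$ and $\tilde\delta=\sqrt n\Delta/\tilde\tau$.
2. For each $l$, put $z_i=e^{-q_l\tilde x_i}$ and $\chi_l=\binom Nn^{-1}\mathbb Ee^{-q_l\tilde\delta V}$. Compute $E_l=\chi_le_n(z)$ and $E_{l,i}=\chi_lz_i\partial_ie_n(z)$. Define
$$\tilde F(y)=\frac1T\sum_l\frac{E_l}{q_l}e^{q_ly},\qquad \tilde f_i(y)=\frac kT\sum_lE_{l,i}e^{q_ly}.$$
3. Apply $\lceil2T\rceil$ bisection steps to the equation $\tilde F(y)=1/2$, on the interval of radius $1$ around $\frac1k\sum_i\min(\tilde x_i,1)$. Call the result $y$.
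4. Put $\tilde w_i=\mathbf 1\{\tilde x_i\le T\}\,\tilde f_i(y)/\sum_j\tilde f_j(y)$, and replace $\beta$ by $\beta-\frac12\sum_i\tilde w_i\nabla\ell_i(\beta)$.

The number $e_n(z)$ is a coefficient of $\prod_i(1+z_iX)$, so fast polynomial multiplication finds it in $O(N\log^2N)$ operations. By the Baur–Strassen theorem [2], all its partial derivatives together cost only a constant factor more. One iteration therefore takes
$$O\big(Nd+N\log^2N\,\log^2(1/\zeta)\big)\tag{2.1}$$
operations for $\zeta\ge e^{-\sqrt n}$. We count exact arithmetic operations, with unit cost for elementary functions and for the Laplace transform of $V$. Numerical stability is not studied here.

## 3. Theoretical guarantees for the landscape.

### 3.1. Preliminaries.

**Assumption 1.** The function $\rho$ is even, convex and of class $C^5$. Its second derivative is not identically zero, is nonincreasing on $[0,\infty)$, and vanishes on $[2,\infty)$.

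The smoothed Huber loss of [12] has these properties.

**Assumption 2.** For some $A\ge1$ and all unit vectors $u$, the variable $\langle Z,u\rangle$ has $\psi_2$-norm at most $A$ and a density bounded by $A$. The noise has a density bounded by $A$, and $\mathbb E\xi^4<\infty$.

No symmetry of the noise is required. Both assumptions are in force from now on.

### 3.2. Convexity of the permutation-invariant risk.

Let $\mathcal B=\{\beta:\|\beta-\beta_*\|\le e^{\sqrt n}\}$.

**Theorem 3.1.** *For every $\eta\in(0,1/2]$ there are $c_*,n_*>0$, depending only on $\eta,\rho,A$ and the law of $\xi$, with the following property. Suppose that $\min(n,k)\ge n_*$ and $d\le c_*k\sqrt n$. Then with probability at least $1-e^{-c_*k}$, for every corruption with $\mathcal O\le c_*k$ and $\lambda\le c_*$, and every $\Delta\in[e^{-\sqrt n},A]$,*
$$\sup_{\beta\in\mathcal B}\big\|\nabla^2\widehat{\mathcal L}_U(\beta)-2I_d\big\|\le\eta .$$
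*Moreover, $\widehat\beta^{\,U}$ is unique, satisfies $\|\widehat\beta^{\,U}-\beta_*\|\le C$, and is the only stationary point in $\mathcal B$. If only responses are corrupted, the condition on $\lambda$ holds automatically on the same event.*

**Remark 3.1.** By (1.1), the exact median of the subset means differs from $\widehat{\mathcal L}_U$ by at most $2\Delta/\sqrt n$ on $\mathcal B$. Taking $\Delta=e^{-\sqrt n}$ shows that the exact median is within $e^{-\sqrt n}$ of a strongly convex function there. We have not tried to optimize the constants, and the value of $n_*$ given by the proof is large.

### 3.3. Excess risk and running time.

**Theorem 3.2.** *(a) Under the conditions of Theorem 3.1, for every $s\ge1$, with probability at least $1-e^{-c_*k}-2e^{-s}$,*
$$\mathcal E(\widehat\beta^{\,U})\le C\Big(\frac{d+s}N+\sqrt n\,\epsilon\Big(\lambda+\epsilon\log\frac e\epsilon\Big)\Big).$$
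*If only responses are corrupted, $\lambda$ may be omitted.*

*(b) Suppose that $\mathcal O=0$, $\ n,k\to\infty$, $\ d=o(k\sqrt n)$ and $\Delta\in[e^{-\sqrt n},A]$. Then*
$$\widehat\beta^{\,U}-\beta_*=\frac1N\sum_{i=1}^N\xi_iZ_i+o_P\big(\sqrt{d/N}\big).$$

The leading term in (b) is that of ordinary least squares.

**Theorem 3.3.** *Under the conditions and on the event of Theorem 3.1, let $\zeta\in[e^{-\sqrt n},1/n]$ and $1\le R\le e^{\sqrt n}/2$. Started within distance $R$ of $\beta_*$, Algorithm 1 comes within distance $\zeta$ of $\widehat\beta^{\,U}$ after $O(\log(R/\zeta))$ iterations, each of cost (2.1).*

### 3.4. Fixed partitions.

**Theorem 3.4.** *Let $Z\sim N(0,I_d)$, $\ \xi\sim N(0,1)$ and $\mathcal O=0$, and let $k$ be odd. Put $\theta=\big(d/(k\sqrt n)\big)^{1/2}$. There are absolute constants $c,C$ such that, if*
$$\frac{C\log N}{\min(k,\sqrt n)}\le\theta\le c\qquad\text{and}\qquad0<\Delta\le c\theta,$$
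*then the following holds with probability at least $1-C/N$. The function $\widehat{\mathcal L}$ has at least $e^{c\theta k}$ strict local minimizers $\beta$ with*
$$\mathcal E(\beta)\ge\frac c\theta\cdot\frac dN,$$
*and every global minimizer satisfies the same inequality.*

## 4. Examples.

### 4.1. Clean Gaussian data.

If $\theta$ is a small constant, Theorems 3.1 and 3.4 both apply with a small constant $\Delta$. The same sample then gives one stationary point of $\widehat{\mathcal L}_U$ in $\mathcal B$ and $e^{ck}$ local minimizers of $\widehat{\mathcal L}$.

Now take $n=k=d=\sqrt N$ and $\Delta=1/N$, so that $\theta=N^{-1/8}$. The fixed partition produces at least $\exp(cN^{3/8})$ local minimizers, and its global minimizer has excess risk at least $cN^{-3/8}$. The excess risk of $\widehat\beta^{\,U}$ is $O(N^{-1/2})$.

### 4.2. Corrupted responses.

With a fixed partition, an adversary can place a local minimum far from $\beta_*$. Take Gaussian data, odd $k$ and $n>d$, and fix $\beta_0$.

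The values $\bar{\mathcal L}(\beta_0;G_j)$, $j\ge2$, are independent copies of $\mathcal L(\beta_0)\chi^2_n/n$. Their density is at most $C\sqrt n/\mathcal L(\beta_0)$. A given spacing of $k-1$ uniform variables is below $y$ with probability at most $ky$. Hence the two middle values are more than $4\Delta/\sqrt n$ apart with probability at least $1-Ck\Delta/\mathcal L(\beta_0)$.

Change the responses in $G_1$ so that their residual vector at $\beta_0$ is orthogonal to the columns of that block's design matrix, with mean square halfway between the two middle values. Near $\beta_0$ we then have $\widehat{\mathcal L}=\bar{\mathcal L}(\cdot;G_1)$, so $\beta_0$ is a strict local minimizer. When $n\le c_*k$, the same corruption leaves $\widehat{\mathcal L}_U$ strongly convex on $\mathcal B$.

### 4.3. Leverage points.

The condition on $\lambda$ cannot be dropped. Suppose that $d\le c_*k$, and fix any $\beta_0\in\mathcal B$. For $i\le d$, let $Z_i^\circ$ be $M$ times the $i$-th coordinate vector, and let $Y_i^\circ=\langle\beta_0,Z_i^\circ\rangle$.

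At $\beta=\beta_0+y/M$, these observations have losses $y_i^2$. All other losses converge to constants as $M\to\infty$, uniformly for bounded $y$. The regularity proved in Section 5.2 does not involve $\lambda$, so Lemma 5.2 shows that $\widehat{\mathcal L}_U$ has positive partial derivatives with respect to these $d$ losses at $y=0$. The limiting function of $y$ thus has a strict local minimum at $0$. For large $M$, it follows that $\widehat{\mathcal L}_U$ has a local minimizer within $1/M$ of $\beta_0$.

## 5. Proofs of the main results.

It is convenient to rescale the losses. Given $\beta$, put
$$\tau=\sqrt n\,\mathcal L(\beta),\qquad x_i=\frac{\ell_i(\beta)}\tau,\qquad\delta=\frac{\sqrt n\Delta}\tau,\qquad S=\sum_{i\in J}x_i .$$
Let $p$ be the density of $S+\delta V$, and let $t$ be a median. Then $\widehat{\mathcal L}_U(\beta)=\tau t/n$. This identity holds for any positive $\tau$, so we keep $\tau$ and $\delta$ fixed when differentiating.

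### 5.1. Technical tools.

We use four known facts.

**(F1)** Let $s\ge1$. By [21, Theorem 4.6.1], with probability at least $1-e^{-s}$,
$$\Big\|\frac1N\sum_iZ_iZ_i^\top-I_d\Big\|\le C\Big(\sqrt{\frac{d+s}N}+\frac{d+s}N\Big).\tag{5.1}$$
The same theorem and a union bound give, with probability at least $1-e^{-s}$,
$$\Big\|\sum_{i\in I}Z_iZ_i^\top\Big\|\le C\Big(d+s+|I|\log\frac{eN}{|I|}\Big)\quad\text{for all }I\ne\emptyset.\tag{5.2}$$
A net argument also gives $(\mathbb E\|\sum_ia_iZ_i\|^s)^{1/s}\le C\|a\|\sqrt{d+s}$ for deterministic $a\in\mathbb R^N$.

**(F2)** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [6, Theorem 4].

**(F3)** Let $b_1,\dots,b_N$ have average $\mu$, and put $\varsigma^2=\frac nN(1-\frac nN)\sum_i(b_i-\mu)^2$. The Kolmogorov distance between the law of $\sum_{i\in J}b_i$ and $N(n\mu,\varsigma^2)$ is at most $C\max_i|b_i-\mu|/\varsigma$ [7].

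**(F4)** If a class of sets has at most $\Pi$ traces on any $N$ points, then $\Pr(\sup|P_N-P|>y)\le8\Pi e^{-Ny^2/32}$ [5, Theorem 12.5]. Any $M\ge D$ polynomials of degree at most $3$ in $D$ variables have at most $(CM/D)^D$ sign patterns [19].

The core of the argument is deterministic. It involves constants $C_0\ge1$ and $\gamma\in(0,1)$ that will be determined by Assumption 2. Call $(x,\delta)\in\mathbb R_+^N\times[e^{-4\sqrt n},A]$ *$\kappa$-regular, with exceptional set $B$*, if the following conditions hold.

- **(R1)** We have $|B|\le\kappa k$, and the numbers $b_i=x_i\mathbf 1\{i\notin B\}$ satisfy $b_i\le\kappa$ and $\frac1k\sum_ib_i^2\le C_0$.
- **(R2)** For all $0<\omega\le e^{32\sqrt n}$ and $y\in\mathbb R$, at most $N/2$ indices satisfy
$$\operatorname{dist}(\omega x_i-y,2\pi\mathbb Z)\le\gamma\min(\omega/\sqrt n,1).$$

For a set $I$ of indices, let $\mu_I$ be the average of $b_i$ over $i\notin I$, and put $\mu=\mu_\emptyset$. Let $p_{I,m}$ be the density of $\sum_{i\in J'}x_i+\delta V$, where $J'$ is a uniform $m$-subset of the complement of $I$. Write $\varphi_{I,m}(q)=\int e^{-qy}p_{I,m}(y)\,dy$.

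In the next three lemmas, $(x,\delta)$ is $\kappa$-regular, $\kappa\le c$ and $n,k\ge C$. **The constants do not depend on $\kappa$.**

**Lemma 5.1.** *For $|I|\le n$, $\ n/4\le m\le n$, $\ 0\le a\le2/\gamma$ and all $\omega,y\in\mathbb R$,*
$$|\varphi_{I,m}(a+\mathrm i\omega)|\le Ce^{-am\mu_I}\Big(e^{-c\omega^2}+e^{-4\sqrt n}(1+|\omega|)^{-5/2}\Big),\tag{5.3}$$
$$p_{I,m}(y)+|p_{I,m}'(y)|\le Ce^{a(y-m\mu_I)}.\tag{5.4}$$

*Proof.* See Section A.1. ∎

**Lemma 5.2.** *We have $|t-n\mu|\le C\kappa^{2/5}$ and $p(t)\ge c$. The median is unique and of class $C^2$ in a neighborhood of $x$, with*
$$\frac{\partial t}{\partial x_i}=nw_i,\qquad w_i=\frac{p_{\{i\},n-1}(t-x_i)}{Np(t)},\qquad\sum_iw_i=1 .$$
*Furthermore, $Nw_i=\Psi(e^{-x_i})$ for a $C$-Lipschitz function $\Psi$ on $[0,1]$ with $\Psi(0)=0$ and $|\Psi(1)-1|\le C\kappa$.*

*Proof.* See Section A.2. ∎

In particular, $\nabla\widehat{\mathcal L}_U=\sum_iw_i\nabla\ell_i$. The next lemma controls the curvature.

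**Lemma 5.3.** *Let $x$ move along a $C^2$ curve whose derivatives at the given point satisfy $\ddot x_i\ge0$ and $\dot x_i^2\le2x_i\ddot x_i$. Then*
$$\Big|\ddot t-\frac1k\sum_{i\notin B}\ddot x_i\Big|\le CQ,\qquad Q=\frac1k\Big(\kappa\sum_{i\notin B}\ddot x_i+\sum_{i\in B}\ddot x_i\Big).$$

*Proof.* See Section A.3. ∎

The last lemma supplies (R2). Put $R_i(\beta)=(Y_i-\langle\beta,Z_i\rangle)/\sqrt{\mathcal L(\beta)}$.

**Lemma 5.4.** *There is $\gamma=\gamma(A)\in(0,1)$ such that, if $d\le ck\sqrt n$, the following holds with probability at least $1-8e^{-cN}$. For all $\beta\in\mathbb R^d$, $\ 0<\omega\le e^{32\sqrt n}$ and $y\in\mathbb R$, at most $N/3$ indices satisfy*
$$R_i(\beta)^2>16\quad\text{or}\quad\operatorname{dist}\big(\omega R_i(\beta)^2-y,2\pi\mathbb Z\big)\le\gamma\min(\omega,1).$$

*Proof.* See Section A.4. ∎

### 5.2. Proof of Theorem 3.1.

We choose first $\kappa\le\eta$, then $c_*$, and finally $n_*$.

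**The event.** Let $B_\xi=\{i:\xi_i^2>\kappa\sqrt n/2\}$. Since $\mathbb E\xi^4<\infty$, we have $n\Pr(\xi^2>\kappa\sqrt n/2)\to0$. For large $n$, Chernoff's inequality gives
$$|B_\xi|\le\kappa k/3,\qquad\sum_{i\notin B_\xi}\xi_i^4\le2N\,\mathbb E\xi^4\tag{5.5}$$
with probability at least $1-2e^{-\kappa k/3}$. For the second bound, note that the summands are at most $n$. We work on the intersection of (5.5), the event of Lemma 5.4, and (5.1)–(5.2) with $s=k$. Its probability is at least $1-e^{-c_*k}$.

**Regularity.** Fix $\beta\in\mathcal B$. Then $\delta=\Delta/\mathcal L(\beta)\in[e^{-4\sqrt n},A]$. Since $x_i=R_i(\beta)^2/\sqrt n$ for $i\notin\mathcal I$ and $\mathcal O<N/6$, Lemma 5.4 gives (R2).

Let $v$ be a unit vector parallel to $\beta-\beta_*$. By the Cauchy–Schwarz inequality,
$$x_i\le\frac{\xi_i^2+\langle Z_i,v\rangle^2}{\sqrt n},\qquad i\notin\mathcal I .$$
Let $B$ consist of $\mathcal I$, $B_\xi$, and the indices of the $\lfloor\kappa k/3\rfloor$ largest values of $\langle Z_i,v\rangle^2$. By (5.2), the $j$-th largest of these values is at most
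$$C\Big(\frac{d+k}j+\log\frac{eN}j\Big).$$
For $j\ge\kappa k/3$, this is at most $\kappa\sqrt n/2$, provided $c_*$ is small and $n$ is large. The sum of the squares of these bounds over $j\ge\kappa k/3$ is at most
$$C\frac{(d+k)^2}{\kappa k}+CN\le CN\Big(\frac{c_*^2+1/n}\kappa+1\Big)\le CN .$$
Together with (5.5), this proves (R1), with $C_0$ independent of $\kappa$.

**The Hessian.** Along a unit direction $u$ we have $\ddot x_i=2\langle Z_i^\circ,u\rangle^2/\tau$ and $\dot x_i^2=2x_i\ddot x_i$. Multiplying Lemma 5.3 by $\tau/n$ gives
$$\Big|u^\top\nabla^2\widehat{\mathcal L}_U(\beta)u-\frac2N\sum_{i\notin B}\langle Z_i,u\rangle^2\Big|\le\frac CN\Big(\kappa\sum_{i\notin B}\langle Z_i,u\rangle^2+\sum_{i\in B}\langle Z_i^\circ,u\rangle^2\Big).$$
By (5.2), $\frac1N\|\sum_{i\in I}Z_iZ_i^\top\|\le Cn^{-1/2}$ whenever $|I|\le k$. This proves the assertion about corrupted responses. With (5.1), it also yields
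$$\big\|\nabla^2\widehat{\mathcal L}_U(\beta)-2I_d\big\|\le C(\kappa+\lambda+n^{-1/4})\le\eta .$$

**The global minimizer.** Lemma 5.4 with $\omega=1$ and $y=0$ shows that, for every $\beta\in\mathbb R^d$,
$$\text{more than }N/2\text{ of the losses }\ell_i(\beta)\text{ lie in }[\gamma\mathcal L(\beta),16\mathcal L(\beta)].\tag{5.6}$$
By (F2) and Hoeffding's inequality, $\bar{\mathcal L}(\beta;J)\ge\gamma\mathcal L(\beta)/4$ for more than half of the sets $J$. Thus
$$\widehat{\mathcal L}_U(\beta)\ge\gamma\mathcal L(\beta)/4-2A/\sqrt n .$$
At $\beta_*$, Lemma 5.2 and (R1) give $\widehat{\mathcal L}_U(\beta_*)=t/\sqrt n\le\sqrt{C_0}+1$. The minimization can therefore be restricted to $\|\beta-\beta_*\|\le C$, and strong convexity on $\mathcal B$ completes the proof. ∎

### 5.3. Proof of Theorem 3.2.

**(a)** Strong convexity gives $\|\widehat\beta^{\,U}-\beta_*\|\le\|\nabla\widehat{\mathcal L}_U(\beta_*)\|$. Apply Lemma 5.2 at $\beta_*$, where $\tau=\sqrt n$, and put $\psi(r)=r\Psi(e^{-r^2/\sqrt n})$. Then $|\psi|\le Cn^{1/4}$. With $r_i=Y_i^\circ-\langle\beta_*,Z_i^\circ\rangle$,
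$$-\frac N2\nabla\widehat{\mathcal L}_U(\beta_*)=\sum_{i=1}^N\psi(\xi_i)Z_i+\sum_{i\in\mathcal I}\big(\psi(r_i)Z_i^\circ-\psi(\xi_i)Z_i\big).$$
On the event (5.2), the squared norm of the second sum is at most
$$C\sqrt n\,\mathcal O\big(N\lambda+d+s+\mathcal O\log(e/\epsilon)\big).$$

The function $\psi$ depends on the adversary. To handle this, write the first sum as
$$\int_0^1\Psi'(y)M(y)\,dy,\qquad M(y)=\sum_i\xi_iZ_i\mathbf 1\{\xi_i^2<\sqrt n\log(1/y)\}.$$
Its norm is at most $C\int_0^1\|M(y)\|\,dy$, which depends only on the clean sample.

Condition on noise satisfying (5.5). The squared coefficients in $M(y)$ sum to at most $CN(1+\log(1/y))$. By (F1) and Minkowski's inequality, $\int_0^1\|M(y)\|\,dy$ has conditional $L_s$-norm at most $C\sqrt{N(d+s)}$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-s}$.

Combining the estimates and using $\sqrt n\,\epsilon\le1$ proves the claim. For corrupted responses, (5.2) also bounds $N\lambda$.

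**(b)** Fix $\eta$. On the event of Theorem 3.1,
$$\widehat\beta^{\,U}-\beta_*=2H^{-1}\sum_iw_i\xi_iZ_i,\qquad\|H-2I_d\|\le\eta,$$
where $H$ is the average Hessian on the segment joining the two points. The weights are evaluated at $\beta_*$ and depend only on the noise. Let $\mathcal G$ be the event that they are well defined and satisfy
$$|Nw_i-1|\le C\big(\eta+\min(1,\xi_i^2/\sqrt n)\big)\quad\text{for all }i .$$
This event depends only on the noise, and $\Pr(\mathcal G)\to1$ by Lemma 5.2. Independence and dominated convergence give
$$\mathbb E\,\mathbf 1_{\mathcal G}\Big\|\sum_i\Big(w_i-\frac1N\Big)\xi_iZ_i\Big\|^2=d\,\mathbb E\,\mathbf 1_{\mathcal G}\sum_i\Big(w_i-\frac1N\Big)^2\xi_i^2\le\frac{Cd}N\big(\eta^2+o(1)\big).$$
Since $\frac1N\sum_i\xi_iZ_i=O_P(\sqrt{d/N})$ and $\eta$ is arbitrary, the expansion follows. ∎

### 5.4. Proof of Theorem 3.3.

Fix $\beta\in\mathcal B$. By (5.6), $a=\tau/\tilde\tau$ lies in $[1/16,1/\gamma]$. We have $\tilde x=ax$ and $\tilde\delta=a\delta$.

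Let $F$ be the distribution function of $S+\delta V$, and put $f_i(y)=p_{\{i\},n-1}(y-x_i)$. Since $|(n-1)\mu_{\{i\}}-n\mu|\le C$, (5.4) shows that each $f\in\{F,f_1,\dots,f_N\}$ satisfies
$$0\le f(y)\le C\min\big(1,e^{2a(y-n\mu)}\big).$$
Let $\hat f$ denote the two-sided Laplace transform. Poisson summation, applied to $e^{-ay}f(y)$, gives
$$\frac aT\sum_{l\in\mathbb Z}\hat f(aq_l)e^{aq_ly}=\sum_{j\in\mathbb Z}e^{-jT}f(y+jT/a).$$

Suppose that $|y-n\mu|\le C$. The terms with $j\ne0$ sum to at most $Ce^{-T}$. By (5.3), the terms with $|l|>T^2$ contribute at most $C(e^{-cT^2}+e^{-4\sqrt n})\le Ce^{-T}$. The truncated sums are those computed in step 2, so
$$|\tilde F(ay)-F(y)|+\max_i|a\tilde f_i(ay)-f_i(y)|\le Ce^{-T}.$$

For small $\kappa$, (R1) and Lemma 5.2 place $at$ in the interval of step 3. As $p(t)\ge c$ and $|p'|\le C$, bisection returns a point within $Ce^{-T}$ of $at$. The functions $f_i$ are bounded and Lipschitz, with $\frac1N\sum_if_i(t)=p(t)$. Hence $N|\tilde w_i-w_i|\le Ce^{-T}$ when $\tilde x_i\le T$. For the other indices, $\tilde w_i=0$, and (5.4) gives $Nw_i\le Ce^{-\tilde x_i}$.

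In both cases, $N|\tilde w_i-w_i|\sqrt{x_i}\le Ce^{-T/2}$. Since $\|\sum_iZ_i^\circ Z_i^{\circ\top}\|\le2N$, the error in the gradient is at most
$$Ce^{-T/2}\sqrt\tau=C\zeta^{3/2}n^{1/4}\sqrt{\mathcal L(\beta)}\le\frac\zeta4\big(1+\|\beta-\widehat\beta^{\,U}\|\big)$$
for large $n_*$. By Theorem 3.1, the next iterate $\beta^+$ satisfies
$$\|\beta^+-\widehat\beta^{\,U}\|\le\tfrac12\|\beta-\widehat\beta^{\,U}\|+\zeta/8 .$$
The iterates therefore remain in $\mathcal B$ and converge as claimed. ∎

### 5.5. Proof of Theorem 3.4.

Assume that $\beta_*=0$. Write $\bar{\mathcal L}_j=\bar{\mathcal L}(\cdot;G_j)$, $\ h=(k+1)/2$ and $\varpi=\Delta/\sqrt n$. Relabel the blocks so that the values $\sigma_j=\bar{\mathcal L}_j(0)$ increase with $j$. The relabeling depends only on the noise. Below, "with high probability" means outside an event of probability $C/N$.

**Step 1: spacings.** The density of $\chi_n^2/n$ is at most $C\sqrt n$, and it is at least $c\sqrt n$ between its quartiles. A spacing of order $r$ among $k$ uniform variables lies in $[r/(2k),2r/k]$ with probability at least $1-2e^{-cr}$. Put
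$$m=\lceil C_1\theta k\rceil,\qquad l=\lfloor c_1\theta k\rfloor,\qquad\alpha=\frac d{2mn}\asymp\frac\theta{C_1\sqrt n}.$$
Choose $C_1$ large and then $c_1$ small. The hypotheses allow us to assume that $l\le m\le k/10$ and $\varpi\le\alpha/32$. They also make $l$, $\alpha n$, $d$ and $n$ large multiples of $\log N$. With high probability,
$$\sigma_h-\sigma_{h-m}\ge3\alpha,\qquad\sigma_{h+l}-\sigma_{h-l}\le\alpha/8,\qquad\max_j|\sigma_j-1|\le0.01 .$$

**Step 2: a point that lowers the middle blocks.** Condition on the noise. Let $\mathbf Z$ and $\boldsymbol\xi$ be the design matrix and noise vector of the blocks $h-m<j\le h+m$. Put
$$u=\boldsymbol\xi/\|\boldsymbol\xi\|,\qquad g=\mathbf Z^\top u\sim N(0,I_d),\qquad v=\alpha\|\boldsymbol\xi\|\,g/\|g\|^2 .$$
The vector $g$ is independent of $(I-uu^\top)\mathbf Z$ and of the other blocks. Thus $\mathbf Zv=\alpha\boldsymbol\xi+\|v\|(I-uu^\top)W$, with $W$ standard Gaussian and independent of $g$. The residual vector of the middle blocks at $v$ is
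$$(1-\alpha')\boldsymbol\xi-\|v\|W,\qquad\alpha'=\alpha\big(1-\langle u,W\rangle/\|g\|\big).$$
On the other blocks, the residuals have the same form with $\alpha'=0$.

With high probability, the numbers $\alpha'/\alpha$ and $\|v\|^2/\alpha$, and all block averages of $W_i^2$, are within $0.02$ of $1$. Also, all block averages of $\|v\|\xi_iW_i$ are at most $C\sqrt{\alpha\log N/n}\le\alpha/20$ in absolute value. Expanding the squares gives $\bar{\mathcal L}_j(v)\le\sigma_j-\alpha/2$ on the middle blocks and $\bar{\mathcal L}_j(v)\le\sigma_j+2\alpha$ on the others. By Step 1,
$$\max_{j\le h+l}\bar{\mathcal L}_j(v)\le\sigma_{h-l}-3\alpha/8.\tag{5.7}$$

**Step 3: candidates.** Let $\mathcal K$ be the distribution function of $V$. Since $k$ is odd, $\widehat{\mathcal L}(\beta)$ is the unique solution $z$ of
$$\sum_{j=1}^k\mathcal K\Big(\frac{\bar{\mathcal L}_j(\beta)-z}\varpi\Big)=\frac k2 .$$
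For a set $\mathcal A$ of $h$ blocks, define $M_{\mathcal A}(\beta)$ by the same equation, with the sum restricted to $\mathcal A$ and right-hand side $1/2$. Then
$$\max_{j\in\mathcal A}\bar{\mathcal L}_j\le M_{\mathcal A}\le\max_{j\in\mathcal A}\bar{\mathcal L}_j+2\varpi .$$
Moreover, $\widehat{\mathcal L}=M_{\mathcal A}$ on the open set where $\bar{\mathcal L}_j>M_{\mathcal A}+2\varpi$ for all $j\notin\mathcal A$.

Almost surely, $M_{\mathcal A}$ is continuous and coercive. We claim that its minimizer $\beta_{\mathcal A}$ is unique. Suppose that $\beta\ne\beta'$ both attain the minimum $z$. The function
$$\Phi=\sum_{j\in\mathcal A}\mathcal K\big((\bar{\mathcal L}_j-z)/\varpi\big)$$
is at least $1/2$ everywhere, with equality at $\beta$ and $\beta'$. On the segment between them, the arguments of $\mathcal K$ are nonpositive, and $\mathcal K$ is convex and nondecreasing on $(-\infty,0]$. So the midpoint also minimizes $\Phi$, and each term satisfies the midpoint convexity inequality with equality.

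Call a block of $\mathcal A$ *active* if $\mathcal K'$ is positive at its argument at the midpoint. Active blocks exist, and equality forces $\langle Z_i,\beta-\beta'\rangle=0$ on them. Almost surely, they therefore contain fewer than $d$ observations, with linearly independent design vectors. The equation $\nabla\Phi=0$ then forces their residuals to vanish. An inactive block of $\mathcal A$ would have a strictly smaller loss, which is impossible. So all $h$ blocks are active, contradicting $hn\ge d$.

**Step 4: counting.** Let $\mathcal A$ consist of the blocks $1,\dots,h-l$ and any $l$ of the next $2l$ blocks. By (5.7),
$$M_{\mathcal A}(\beta_{\mathcal A})\le\sigma_{h-l}-5\alpha/16.\tag{5.8}$$
Given the noise, the design of a block $j\notin\mathcal A$ is independent of $\beta_{\mathcal A}$. Its vector of fitted values is therefore zero or has a uniformly random direction. Projecting the noise vector onto that direction shows that, with conditional probability at least $1-N^{-3}$,
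$$\bar{\mathcal L}_j(\beta_{\mathcal A})\ge\sigma_j\Big(1-\frac{C\log N}n\Big)\ge\sigma_{h-l}-\alpha/8 .$$

By a union bound and Markov's inequality, with high probability at least half of the $\binom{2l}l$ sets $\mathcal A$ have this property for all $j\notin\mathcal A$. For each such set, $\widehat{\mathcal L}=M_{\mathcal A}$ near $\beta_{\mathcal A}$, so $\beta_{\mathcal A}$ is a strict local minimizer. These points are distinct, because $\mathcal A$ is the set of the $h$ blocks with the smallest losses at $\beta_{\mathcal A}$. Their number is at least $2^{l-1}\ge e^{c\theta k}$.

**Step 5: excess risk.** By (5.8), each of these points, and every global minimizer, satisfies $\widehat{\mathcal L}(\beta)\le\sigma_{h-l}-5\alpha/16$. At such a point, at least $h$ blocks have loss at most $\widehat{\mathcal L}(\beta)+2\varpi\le\sigma_{h-l}-\alpha/4$. Among them is a set $I$ of $l$ blocks with indices above $h-l$.

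Put $g_j=\frac1n\sum_{i\in G_j}\xi_iZ_i$. Since $\bar{\mathcal L}_j(\beta)\ge\sigma_j-2\langle g_j,\beta\rangle$, we obtain
$$\|\beta\|\,\Big\|\sum_{j\in I}g_j\Big\|\ge l\alpha/8 .$$
Given the noise, the vectors $g_j\sim N(0,\sigma_jI_d/n)$ are independent. A union bound gives, with high probability,
$$\max_{|I|=l}\Big\|\sum_{j\in I}g_j\Big\|^2\le\frac{Cl}n(d+l\log N)\le\frac{Cld}n,$$
where we used $l\log N\le\theta k\cdot\theta\sqrt n=d$. Consequently,
$$\|\beta\|^2\ge\frac{cl\alpha^2n}d\ge c\alpha\ge\frac{c\theta}{\sqrt n}=\frac c\theta\cdot\frac dN .\qquad∎$$

## Appendix A. Remaining proofs.

### A.1. Proof of Lemma 5.1.

We use the standard random pairing device. Draw $m$ disjoint pairs $(i_l,j_l)$ sequentially from the complement of $I$, and select one member of each pair by a fair coin. This produces a uniform $m$-subset. Let $S'$ be its sum.

For $r,r'\ge0$,
$$\Big|\frac{r+r'e^{\mathrm i\phi}}2\Big|^2\le\frac{r^2+r'^2}2\cdot\frac{1+(\cos\phi)_+}2 .$$
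Averaging over the coins and applying the Cauchy–Schwarz inequality gives
$$\big|\mathbb Ee^{-(a+\mathrm i\omega)S'}\big|^2\le\mathbb Ee^{-2aS'}\cdot\mathbb E\prod_{l=1}^m\frac{1+\big(\cos\omega(x_{i_l}-x_{j_l})\big)_+}2 .$$

For the first factor, use $x_i\ge b_i$, (F2), and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$. By (R1), this factor is at most $\exp(-2am\mu_I+4a^2C_0)$.

The second factor is always at most $1$. Suppose that $|\omega|\le\Omega:=e^{32\sqrt n}$. Given the earlier pairs and $i_l$, the index $j_l$ is uniform on a set of at least $N-3n$ elements. By (R2), with conditional probability at least $1/4$, the $l$-th term of the product is at most $1-c\min(\omega^2/n,1)$. Since $m\ge n/4$, the second factor is at most $e^{-c\min(\omega^2,n)}$.

Three integrations by parts give
$$|\mathbb Ee^{-(a+\mathrm i\omega)\delta V}|\le C\min\big(1,(\delta|\omega|)^{-3}\big).$$
These bounds prove (5.3) for $|\omega|\le\sqrt n$. For $\sqrt n\le|\omega|\le\Omega$, use $e^{-cn}\le e^{-4\sqrt n}(1+\Omega)^{-5/2}$, which holds for large $n$. For $|\omega|\ge\Omega$, use
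$$(\delta|\omega|)^{-3}\le\delta^{-3}\Omega^{-1/2}|\omega|^{-5/2}\le e^{-4\sqrt n}|\omega|^{-5/2}.$$
Finally, (5.4) follows from the inversion formula
$$p_{I,m}^{(j)}(y)=\frac1{2\pi}\int(a+\mathrm i\omega)^je^{(a+\mathrm i\omega)y}\varphi_{I,m}(a+\mathrm i\omega)\,d\omega,\qquad j=0,1.\qquad∎$$

### A.2. Proof of Lemma 5.2.

Let $\varsigma$ be as in (F3), so that $\varsigma^2\le C_0$. The Lévy distance between the law of $\sum_{i\in J}b_i$ and $N(n\mu,\varsigma^2)$ is at most $C\kappa^{2/5}$. This follows from (F3) if $\varsigma\ge\kappa^{3/5}$, and from Chebyshev's inequality otherwise. Also,
$$\Pr\Big(S\ne\sum_{i\in J}b_i\Big)\le n|B|/N\le\kappa .$$

Convolution does not increase the Lévy distance, and $p\le C$ by (5.4). Hence $S+\delta V-n\mu$ is within Kolmogorov distance $\kappa'=C\kappa^{2/5}$ of $G=\varsigma W+\delta V$, where $W$ is an independent standard normal variable.

The variable $G$ is symmetric and unimodal, with variance at most $C$. Thus $\Pr(|G|\le r)\ge c_1r$ for $0\le r\le1$. This implies $|t-n\mu|\le C\kappa'$. Since $|p'|\le C$, averaging $p$ over $[n\mu-r,n\mu+r]$ gives
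$$p(t)\ge\frac{c_1}2-\frac{\kappa'}r-C(r+\kappa').$$
Taking $r=\sqrt{\kappa'}$ proves that $p(t)\ge c$. Uniqueness, smoothness and the formula for $w_i$ follow from the implicit function theorem. The weights sum to $1$ because every $J$ has $n$ elements.

For $|I|\le2$ we have $|t-(n-1)\mu_I|\le C$. So (5.4) with $a=1$ gives $0\le Nw_i\le Ce^{-x_i}$. In the difference $w_i-w_j$, the subsets containing both indices cancel. Pairing the remaining subsets by exchanging $i$ and $j$ gives
$$N|w_i-w_j|\le\frac{\big|p_{\{i,j\},n-1}(t-x_i)-p_{\{i,j\},n-1}(t-x_j)\big|}{p(t)}\le C|e^{-x_i}-e^{-x_j}|,$$
again by (5.4). Linear interpolation, followed by constant extension, now defines $\Psi$. Finally,
$$|\Psi(1)-1|=\Big|\frac1N\sum_i\big(\Psi(1)-\Psi(e^{-x_i})\big)\Big|\le C\Big(\kappa+\frac{|B|}N\Big)\le C\kappa.\qquad∎$$

### A.3. Proof of Lemma 5.3.

Let $K_\delta$ be the density of $\delta V$. Differentiating the equation for the median once and twice gives
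$$\mathbb E\big[K_\delta(t-S)(\dot S-\dot t)\big]=0,\qquad 
\ddot t=n\sum_iw_i\ddot x_i-\frac{\mathbb E\big[K_\delta'(t-S)(\dot S-\dot t)^2\big]}{p(t)}.\tag{A.1}$$
By Lemma 5.2, $|Nw_i-1|\le C\kappa$ for $i\notin B$, and $0\le Nw_i\le C$ for all $i$. Hence $n\sum_iw_i\ddot x_i$ differs from $\frac1k\sum_{i\notin B}\ddot x_i$ by at most $CQ$.

It remains to bound the last expectation in (A.1). The kernel $K_\delta'$ has size $\delta^{-2}$, so we must average before taking absolute values. We split $J$ into three parts. Each term in the expansion of the square then involves at most two parts, and the third part smooths the kernel.

Let $J_1,J_2,J_3$ be a uniformly random partition of $J$ into parts of fixed, nearly equal sizes. Put $y_i=\dot x_i\mathbf 1\{i\notin B\}$, with average $\bar y$, and set
$$H_j=\sum_{i\in J_j}(y_i-\bar y)+\sum_{i\in J_j\cap B}\dot x_i .$$
Then $\dot S-\dot t=H_1+H_2+H_3+r$, where $r=n\bar y-\dot t$ is not random.

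Fix $j,j'\in\{1,2,3\}$, possibly equal. Put $I=J_j\cup J_{j'}$ and $m=n-|I|\ge n/4$. Given $J_j$ and $J_{j'}$, the conditional expectations of $K_\delta(t-S)$ and $K'_\delta(t-S)$ are the values of $p_{I,m}$ and $p'_{I,m}$ at $t-\sum_{i\in I}x_i$. Let $\pi_I$ be the sum of their absolute values, and define
$$D_I=\sum_{i\in I}(b_i-\mu),\qquad U_I=\sum_{i\in I\cap B}x_i .$$
Since $\mu_I=\mu-D_I/(N-|I|)$,
$$t-\sum_{i\in I}x_i-m\mu_I=(t-n\mu)-\Big(1-\frac m{N-|I|}\Big)D_I-U_I\le1+|D_I|-U_I .$$
Applying (5.4) with $a=0$ and $a=1$ yields $\pi_I\le C\min(1,e^{|D_I|-U_I})$. Consequently,
$$\pi_I\le C,\qquad\pi_IU_I\le C(1+|D_I|).\tag{A.2}$$

We now estimate the two sums in $H_j$. By (F2) and the hypothesis,
$$\mathbb E\Big(\sum_{i\in J_j}(y_i-\bar y)\Big)^2\le\frac1k\sum_{i\notin B}\dot x_i^2\le\frac{2\kappa}k\sum_{i\notin B}\ddot x_i .$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_{i\in J_j\cap B}\dot x_i\Big)^2\le2U_I\sum_{i\in I\cap B}\ddot x_i .$$
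Given $i\in I$, the variable $D_I$ has mean at most $\kappa$ in absolute value and variance at most $2C_0$. Therefore (A.2) gives
$$\mathbb E\Big[\pi_IU_I\sum_{i\in I\cap B}\ddot x_i\Big]\le C\sum_{i\in B}\ddot x_i\,\frac{|I|}N\,\mathbb E\big[1+|D_I|\,\big|\,i\in I\big]\le\frac Ck\sum_{i\in B}\ddot x_i .$$

We have shown that $\mathbb E[\pi_IH_j^2]\le CQ$, and the same holds for $H_{j'}$. Conditioning and the Cauchy–Schwarz inequality now give
$$\big|\mathbb E[K_\delta'(t-S)H_jH_{j'}]\big|\le CQ,\qquad
\big|\mathbb E[K_\delta'(t-S)H_j]\big|+\big|\mathbb E[K_\delta(t-S)H_j]\big|\le C\sqrt Q .$$
The first identity in (A.1), together with $p(t)\ge c$, implies $|r|\le C\sqrt Q$. Also $|\mathbb EK_\delta'(t-S)|=|p'(t)|\le C$. Expanding $(H_1+H_2+H_3+r)^2$ bounds the last term of (A.1) by $CQ$ in absolute value. ∎

### A.4. Proof of Lemma 5.4.

The variable $R=R_1(\beta)$ has the form $a_0\xi+a_1\langle Z,u\rangle$, with $\|u\|=1$ and $a_0^2+a_1^2=1$. Hence $\mathbb ER^2=1$, and independence shows that its density is at most $2A$. Each of the events $R^2>16$ and $|R|\le1/(64A)$ has probability at most $1/16$. On the remaining range, $R^2$ has density at most $128A^2$.

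The set
$$\{r\in[0,16]:\operatorname{dist}(\omega r-y,2\pi\mathbb Z)\le\gamma\min(\omega,1)\}$$
is covered by at most $3\omega+2$ intervals of length $2\gamma\min(1,1/\omega)$. Its measure is thus at most $10\gamma$. For a sufficiently small $\gamma=\gamma(A)$, each event in the statement has probability at most $1/4$.

It remains to make the bound uniform. Put $\Omega=e^{32\sqrt n}$, and assume without loss of generality that $y\in[0,2\pi)$. Write $R_i=a_0\xi_i+\langle a,Z_i\rangle$ and $b=\gamma\min(\omega,1)$. The trace of the event on $N$ points is determined by the signs of the polynomials
$$R_i^2-16,\qquad\omega R_i^2-y-2\pi j\pm b,\qquad i\le N,\quad-2\le j\le3\Omega+1 .$$
They have degree at most $3$ in the $d+4$ variables $(a_0,a,\omega,y,b)$. By (F4), the logarithm of the number of traces is at most
$$(d+4)\Big(\log\frac{CN}{d+4}+32\sqrt n\Big).$$
When $d/(k\sqrt n)$ is small enough, this is an arbitrarily small multiple of $N$. The deviation inequality in (F4), at level $1/12$, completes the proof. ∎
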